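# A class of preconditioners for indefinite linear systems with arbitrary scaling: singular value clustering by corrections of nearly minimal worst-case rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be symmetric and nonsingular, let $D$ be any nonsingular scaling matrix, and let $K$ be the condition number of $DD^TA$. We use $h\ge2$ steps of a Krylov subspace method, in exact arithmetic, to correct $DD^T$ to a positive definite preconditioner $M$. The matrix $MA$ has at least $h-1$ singular values equal to a value prescribed between the extreme singular values of $DD^TA$. Its other singular values interlace those of $DD^TA$, up to a given factor $\gamma>1$. If the Krylov method has not terminated, the correction has rank at most $(h-1)(4+\log(3K)/\log\gamma)$, whatever the dimension and the conditioning of $D$. In that case, and in large dimension, the multiplicity $h-1$ is the largest that the Krylov information can guarantee. Moreover, for $K>2$, rank $(h-1)\log(K/2)/\log\gamma$ is necessary in the worst case. For general $D$ the preconditioner is defined through a convex problem and a fixed point. For diagonal $D$ a closed formula gives the same spectral properties, with a structured correction in place of the low-rank one.

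## 1 Introduction

We consider preconditioners for large symmetric indefinite linear systems whose matrix $A$ is accessible only through products with vectors. Such systems often come in sequences, as in Newton–Krylov methods, so that information gathered in one solve can be used to precondition the next. A positive definite preconditioner $DD^T$, such as a scaling or an incomplete factorization, may also be available. We study how the two sources of information can be combined.

Fasano and Roma [5] proposed for this purpose a class $M_h^\sharp(a,\delta,D)$, built from $h$ steps of a Krylov subspace method. Their Theorem 2.1 states that, for nonsingular $D$, the matrix $M_h^\sharp(a,\delta,D)A$ has at least $h-3$ singular values equal to $1/\delta^2$, and at least $h-2$ if $a=0$. It does not locate the other singular values. Condition number estimates followed in [6], the positive definite case was treated in [7], and eigenvalue clustering and possible nonexpansion of the spectrum were studied in [1]. The limited memory preconditioners of [10] accept any first-level preconditioner, and give clustering and interlacing of the *eigenvalues* when $A$ is positive definite. Their extension to indefinite matrices [9] is in general indefinite. See also [14] for positive definite preconditioners modelled on $|A|^{-1}$.

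For singular values, a general matrix $D$ is a real obstacle. Indeed, the statement of [5] fails for some $D$ (Remark 2.2). We introduce a different class, which has the following properties for every nonsingular symmetric $A$ and every nonsingular $D$.

- At least $h-1$ singular values of the preconditioned matrix equal $1/\delta^2$.
- All the other singular values interlace those of $DD^TA$, up to a factor $\gamma>1$ chosen by the user.
- The preconditioner is positive definite, and is a low-rank correction of $DD^T$.

Our main contribution is to determine the rank that these properties require. Suppose that the Krylov method has not terminated, and that $1/\delta^2$ and the singular values of $DD^TA$ lie in an interval $[\alpha,\beta]$, with $K=\beta/\alpha>2$. Let $r$ be the least rank which suffices in all such cases, for preconditioners built from $D$ and the Krylov information. We prove that

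$$
(h-1)\,\frac{\log (K/2)}{\log\gamma}\ \le\ r\ \le\ (h-1)\left(4+\frac{\log (3K)}{\log\gamma}\right). \tag{1.1}
$$

For fixed $\gamma$, the ratio of the two bounds tends to one as $K\to\infty$.

Our starting point is a block form of Hoshino's quasi-Newton update [11], which we apply to $(DD^T)^2$ with secant equations for $A^2$. Its interlacing property is of the classical type found in [8, 10]. The difficulty is that the square root of the updated matrix is in general not a low-rank correction of $DD^T$. Low-rank approximations of such square roots are studied in [2, 13], with bounds in norm whose rates depend on the conditioning of the matrices involved. We need a relative bound with no such dependence, and we must preserve the secant equations exactly.

We obtain the bound by adding a trace penalty to a known variational characterization of the square root (see [4]). Bounding the rank through the optimality conditions is analogous to bounding the support in an obstacle problem, as is done in [12] for Riesz transforms. A fixed point argument then restores the secant equations.

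Section 2 defines the class and proves its properties. Section 3 contains the lower bounds, and Section 4 the conclusions.

We write $X\succ0$ if $X$ is symmetric positive definite, and $\preceq$ for the semidefinite order. For symmetric $X$ we set $|X|=(X^2)^{1/2}$, and $\nu_+(X)$, $\nu_-(X)$ are the numbers of positive and negative eigenvalues. Eigenvalues $\lambda_i(\cdot)$ and singular values $\sigma_i(\cdot)$ are in nonincreasing order, and $\kappa(\cdot)$ is the Euclidean condition number. The standard matrix inequalities that we use (Cauchy interlacing, Horn's product inequality, monotonicity of the square root) can be found in [3].

## 2 A class of preconditioners with arbitrary scaling

We begin with the information supplied by the Krylov method and three preliminary lemmas. We then define the class. The system to be solved is

$$
Ax=b, \tag{2.1}
$$

with $A\in\mathbb R^{n\times n}$ symmetric and nonsingular.

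**Assumption 2.1** *For some $2\le h\le n$, a Krylov subspace method applied to (2.1) has produced $R_h=(u_1\cdots u_h)$, $T_h\in\mathbb R^{h\times h}$, $\rho_{h+1}\in\mathbb R$ and $u_{h+1}$, such that $u_1,\dots,u_{h+1}$ are orthonormal and*

$$
AR_h=R_hT_h+\rho_{h+1}u_{h+1}e_h^T. \tag{2.2}
$$

*If $h=n$, then $u_{h+1}$ is absent and $\rho_{h+1}=0$.*

**Remark 2.1** The Lanczos process yields (2.2). In contrast with [5], we do not require $T_h$ to be nonsingular or irreducible.

**Remark 2.2** For $a=0$, $\delta=1$ and $h\le n-1$, the preconditioner of [5] is

$$
M_h^\sharp(0,1,D)=D(I_n-R_hR_h^T)D^T+R_h|T_h|^{-1}R_h^T .
$$

Let $h\ge4$ and $n=2h$. Let $T$ be symmetric, tridiagonal, indefinite and nonsingular of order $h$, with positive subdiagonal. For $\rho>0$ take $b=e_1$ and

$$
A=\begin{pmatrix}T&0\\0&T\end{pmatrix}+\rho\,(e_he_{h+1}^T+e_{h+1}e_h^T),\qquad
D=\begin{pmatrix}I_h&|T|^{-1/2}\\0&|T|^{-1/2}\end{pmatrix}.
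$$

The Lanczos process gives $u_i=e_i$ and $T_h=T$. The matrix $[R_h\,|\,De_{h+1}\cdots De_n]$ equals $D$, so it is nonsingular, as [5, Theorem 2.1] requires. As $\rho\to0$,

$$
M_h^\sharp(0,1,D)A\ \longrightarrow\ \begin{pmatrix}2&1\\1&1\end{pmatrix}\otimes|T|^{-1}T,
$$

whose singular values are $(3\pm\sqrt5)/2$. Hence for small $\rho$ no singular value equals $1$, and item d) of that theorem does not hold for general $D$. Its proof passes through a congruence which is orthogonal when $D=I_n$, but not in general.

From now on $D$ is nonsingular, $\delta\neq0$, and

$$
M_0=DD^T,\qquad \tau=1/\delta^2,\qquad k=\begin{cases}h-1&\text{if }\rho_{h+1}\ne0,\\ h&\text{if }\rho_{h+1}=0.\end{cases}
$$

The following quantities enter the analysis only:

$$
\sigma_i=\sigma_i(M_0A),\qquad \alpha=\min\{\tau,\sigma_n\},\qquad \beta=\max\{\tau,\sigma_1\},\qquad K=\beta/\alpha .
$$

Set $S=(u_1\cdots u_k)$ and $Y=\tau^{-2}A^2S$. By (2.2), the columns of $AS$ lie in the range of $R_h$. Thus $Y$ is available without further products with $A$. Since $S^TY\succ0$, we can define the block Hoshino update

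$$
H=M_0^2+2S(S^TY)^{-1}S^T-(S+M_0^2Y)\,(S^TY+Y^TM_0^2Y)^{-1}(S+M_0^2Y)^T . \tag{2.3}
$$

It satisfies $HY=S$.

To measure the distance between $H^{1/2}$ and $M_0$ we use, for $X\in\mathbb R^{n\times n}$,

$$
\mu(X)=\prod_{i=1}^n\max\{1,\sigma_i(X)\}=\max_{0\le j\le n}\ \prod_{i=1}^j\sigma_i(X).
$$

Horn's inequality and the bound $\sigma_i(U^TXU)\le\sigma_i(X)$ give

$$
\mu(XX')\le\mu(X)\mu(X'),\qquad |\det(U^TXU)|\le\mu(X)\quad\text{whenever }U^TU=I. \tag{2.4}
$$

Finally, let $\hat A=A/\tau$, and let $Q\in\mathbb R^{n\times k}$ have orthonormal columns spanning the range of $AS$. An *adapted basis* is an orthonormal basis of $\mathbb R^n$ which begins with the columns of $Q$.

**Lemma 2.1** *Under Assumption 2.1 we have $H\succ0$. In an adapted basis $\hat AH\hat A=\operatorname{diag}(I_k,C)$, where*

$$
\sigma_{i+k}^2\le\tau^2\lambda_i(C)\le\sigma_i^2,\qquad 1\le i\le n-k. \tag{2.5}
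$$

*Moreover,*

$$
\mu(H^{1/2}M_0^{-1})\le(\sqrt3\,\tau/\alpha)^k,\qquad \mu(M_0H^{-1/2})\le(\sqrt3\,\beta/\tau)^k. \tag{2.6}
$$

**Proof:** Let $G=\hat AM_0^2\hat A$, whose eigenvalues are $\sigma_i^2/\tau^2$, and let $G_*=\hat AH\hat A$. Write $\hat AS=Q\Gamma$ with $\Gamma$ nonsingular. Then $Y=\hat AQ\Gamma$ and $S^TY=\Gamma^T\Gamma$, so that (2.3) becomes

$$
G_*=G+2QQ^T-(I_n+G)Q\,(I_k+Q^TGQ)^{-1}Q^T(I_n+G).
$$

In an adapted basis this reads

$$
G_*=\operatorname{diag}(I_k,C),\qquad C=G_{22}-G_{21}(I_k+G_{11})^{-1}G_{12}.
$$

Put $N=G^{-1}$. We have

$$
N_{22}^{-1}=G_{22}-G_{21}G_{11}^{-1}G_{12}\ \preceq\ C\ \preceq\ G_{22}.
$$

Hence $C\succ0$ and $H\succ0$. Cauchy interlacing for $G$ and for $N$ gives $\lambda_i(G_{22})\le\lambda_i(G)$ and $\lambda_i(N_{22}^{-1})\ge\lambda_{i+k}(G)$. This proves (2.5).

The matrix $C$ is the Schur complement of the leading block of $G+QQ^T$. Thus $C^{-1}$ is the trailing block of $(G+QQ^T)^{-1}$, and the Woodbury formula gives

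$$
C^{-1}=N_{22}-N_{21}(I_k+N_{11})^{-1}N_{12}.
$$

So $C^{-1}$ is the corresponding Schur complement in $N+QQ^T$. A positive definite matrix dominates its Schur complement padded with zeros. Therefore

$$
G_*\preceq G+2QQ^T,\qquad G_*^{-1}\preceq G^{-1}+2QQ^T .
$$

By the first inequality, at most $k$ eigenvalues of $G^{-1}G_*$ exceed $1$, and none exceeds $1+2\tau^2/\alpha^2\le3\tau^2/\alpha^2$. By the second, at most $k$ eigenvalues of its inverse exceed $1$, and none exceeds $1+2\beta^2/\tau^2\le3\beta^2/\tau^2$. Since $G^{-1}G_*$ is similar to $M_0^{-1}HM_0^{-1}$, we obtain (2.6). □

The next two lemmas hold for any two positive definite matrices $M_0$ and $H$. For symmetric $X$, let $X_\pm=(|X|\pm X)/2$.

**Lemma 2.2** *Let $M_0\succ0$, $H\succ0$ and $\gamma>1$. The convex problem*

$$
\min_{M\succ0}\ \operatorname{tr}(HM^{-1})+\gamma^2\operatorname{tr}\big[(M-M_0)_+\big]-\gamma^{-2}\operatorname{tr}\big[(M-M_0)_-\big] \tag{2.7}
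$$

*has a unique solution $M=\mathcal P_\gamma(M_0,H)$, which depends continuously on $H$. It satisfies*

$$
\gamma^{-2}H\preceq M^2\preceq\gamma^2H, \tag{2.8}
$$

$$
\gamma^{\nu_+(M-M_0)}\le\mu(H^{1/2}M_0^{-1}),\qquad \gamma^{\nu_-(M-M_0)}\le\mu(M_0H^{-1/2}). \tag{2.9}
$$

**Proof:** Let

$$
\mathcal E=\{Z=Z^T:\ \gamma^{-2}I_n\preceq Z\preceq\gamma^2I_n\}.
$$

With $X=M-M_0$, the last two terms of (2.7) equal $g(X)=\max_{Z\in\mathcal E}\operatorname{tr}(ZX)$. The function $g$ is convex and $g(X)\ge\operatorname{tr}X$. The first term is strictly convex, because its second derivative along a symmetric $\Delta\ne0$ is $2\operatorname{tr}(HM^{-1}\Delta M^{-1}\Delta M^{-1})>0$.

The objective is at least $\operatorname{tr}(HM^{-1})+\operatorname{tr}M-\operatorname{tr}M_0$. Its sublevel sets are therefore compact subsets of the open positive definite cone, and the minimizer exists and is unique. If $H_j\to H\succ0$, comparison with $M=M_0$ keeps the corresponding minimizers in a compact subset of the cone. Every limit point solves (2.7), which proves continuity.

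The gradient of the first term is $-M^{-1}HM^{-1}$. At the minimizer, $Z=M^{-1}HM^{-1}$ is thus a subgradient of $g$ at $X$. This means that $Z\in\mathcal E$ and $\operatorname{tr}(ZX)=g(X)$. The first condition is (2.8). The second can be written

$$
\operatorname{tr}\big[(\gamma^2I_n-Z)X_+\big]+\operatorname{tr}\big[(Z-\gamma^{-2}I_n)X_-\big]=0 .
$$

All four factors are positive semidefinite, so

$$
ZX_+=\gamma^2X_+,\qquad ZX_-=\gamma^{-2}X_-. \tag{2.10}
$$

Let $L=Z^{1/2}MM_0^{-1}$. Since $L^TL=M_0^{-1}HM_0^{-1}$, the matrices $L$ and $H^{1/2}M_0^{-1}$ have the same singular values. Also,

$$
L=Z^{1/2}(I_n+XM_0^{-1}),\qquad L^{-1}=(I_n-XM^{-1})Z^{-1/2}.
$$

Write $X_\pm=U_\pm\Xi_\pm U_\pm^T$, where $U_\pm$ has $\nu_\pm(X)$ orthonormal columns and $\Xi_\pm\succ0$. By (2.10),

$$
U_+^TLU_+=\gamma\,(I+\Xi_+U_+^TM_0^{-1}U_+),\qquad
U_-^TL^{-1}U_-=\gamma\,(I+\Xi_-U_-^TM^{-1}U_-).
$$

A product of two positive definite matrices has positive eigenvalues. The two determinants are therefore at least $\gamma^{\nu_+(X)}$ and $\gamma^{\nu_-(X)}$, and (2.9) follows from (2.4). □

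The solution of (2.7) need not satisfy the secant equations. They can be restored with no loss in $\gamma$.

**Lemma 2.3** *Let $M_0\succ0$, $H\succ0$, $\gamma>1$, and let $Y\in\mathbb R^{n\times k}$ have rank $k$. There is a matrix $M\succ0$ which satisfies $M^2Y=HY$, relation (2.8), and*

$$
\gamma^{\nu_+(M-M_0)}\le\gamma^{2k}\mu(H^{1/2}M_0^{-1}),\qquad \gamma^{\nu_-(M-M_0)}\le\gamma^{2k}\mu(M_0H^{-1/2}). \tag{2.11}
$$

**Proof:** Choose an orthogonal matrix $O$ such that, with $\Omega=OH^{1/2}$, the last $n-k$ rows of $\Omega Y$ vanish. Partition each $E\in\mathcal E$ with a leading block of order $k$, and set

$$
\Sigma=E_{11}-E_{12}E_{22}^{-1}E_{21},\qquad
F=F(E)=\begin{pmatrix}\Sigma^{-1/2}&0\\-E_{22}^{-1}E_{21}\Sigma^{-1/2}&I_{n-k}\end{pmatrix}.
$$

(If $k=n$, only the leading blocks are present.) Block multiplication gives

$$
F^TEF=\operatorname{diag}(I_k,E_{22})\in\mathcal E. \tag{2.12}
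$$

Define

$$
M_E=\mathcal P_\gamma(M_0,\ \Omega^TF^TF\Omega),\qquad \Psi(E)=(F\Omega)^{-T}M_E^2\,(F\Omega)^{-1}. \tag{2.13}
$$

By Lemma 2.2, $\Psi$ is continuous and maps the compact convex set $\mathcal E$ into itself. Brouwer's theorem gives a point $E=\Psi(E)$. For $M=M_E$ we then have

$$
M^2=\Omega^TF^TEF\,\Omega=\Omega^T\operatorname{diag}(I_k,E_{22})\,\Omega .
$$

Since $\Omega^T\Omega=H$, this yields both (2.8) and $M^2Y=HY$.

It remains to prove (2.11). From (2.12) and $E\in\mathcal E$ we get $\gamma^{-4}I_n\preceq F^TF\preceq\gamma^4I_n$. The trailing block of $F^TF$ is $I_{n-k}$. So at most $k$ singular values of $F$ are larger than $1$, and at most $k$ are smaller. It follows that $\mu(F)\le\gamma^{2k}$ and $\mu(F^{-1})\le\gamma^{2k}$. Now (2.9) and (2.4) give

$$
\gamma^{\nu_+(M-M_0)}\le\mu(F\Omega M_0^{-1})\le\gamma^{2k}\mu(H^{1/2}M_0^{-1}),
$$

$$
\gamma^{\nu_-(M-M_0)}\le\mu(M_0\Omega^{-1}F^{-1})\le\gamma^{2k}\mu(M_0H^{-1/2}).\qquad\square
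$$

We can now define our class. Take $M_0=DD^T$, $Y=\tau^{-2}A^2S$ and $H$ as in (2.3), and set

$$
M_h(\gamma,\delta,D)=M_E,\qquad E\ \text{ any fixed point of the map }\Psi\text{ in (2.13)}. \tag{2.14}
$$

**Theorem 2.4** *Let $A$ be symmetric and nonsingular, and let Assumption 2.1 hold. Let $D$ be nonsingular, $\delta\ne0$ and $\gamma>1$. Then $M=M_h(\gamma,\delta,D)$ has the following properties:*

*a) $M$ is symmetric positive definite, and its definition involves $A$ only through the quantities in (2.2);*

*b) the correction of $DD^T$ satisfies*

$$
\operatorname{rank}(M-DD^T)\le k\left(4+\frac{\log(3K)}{\log\gamma}\right);
$$

*c) $MA$ has at least $k\ge h-1$ singular values equal to $1/\delta^2$;*

*d) the other $n-k$ singular values $s_1\ge\dots\ge s_{n-k}$ of $MA$ satisfy*

$$
\gamma^{-1}\sigma_{i+k}(DD^TA)\ \le\ s_i\ \le\ \gamma\,\sigma_i(DD^TA); \tag{2.15}
$$

*in particular, all the singular values of $MA$, and the moduli of its eigenvalues, lie in $[\alpha/\gamma,\gamma\beta]$;*

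*e) if $h=n$, then $M=\delta^{-2}|A|^{-1}$, and every eigenvalue of $MA$ is $\pm1/\delta^2$.*

**Proof:** Item a) follows from Lemmas 2.1 and 2.3, since $S$ and $Y$ are determined by (2.2) and $\delta$.

For b), relations (2.6) and (2.11) give

$$
\nu_+(M-M_0)\le k\left(2+\frac{\log(\sqrt3\,\tau/\alpha)}{\log\gamma}\right),\qquad
\nu_-(M-M_0)\le k\left(2+\frac{\log(\sqrt3\,\beta/\tau)}{\log\gamma}\right).
$$

The rank is the sum of these two numbers.

For c), we have $M^2Y=HY=S$. Multiplying by $\hat A$ gives $(\hat AM^2\hat A)\hat AS=\hat AS$. In an adapted basis, the symmetric matrix $\hat AM^2\hat A=\tau^{-2}(MA)^T(MA)$ therefore has the form $\operatorname{diag}(I_k,C')$.

For d), relation (2.8) and Lemma 2.1 give $\gamma^{-2}C\preceq C'\preceq\gamma^2C$. Since $s_i^2=\tau^2\lambda_i(C')$, inequality (2.15) follows from (2.5). The moduli of the eigenvalues of any matrix lie between its extreme singular values.

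For e), we have $k=n$, so $S$ is nonsingular and $M^2=\tau^2A^{-2}$. □

**Remark 2.3** The choice $1/\delta^2=\|DD^TAu_1\|$ is available from (2.2), and gives $K=\kappa(DD^TA)$. For any $m>0$, the value $\gamma=(3K)^{1/m}$ yields

$$
\operatorname{rank}(M-DD^T)\le(m+4)k,\qquad \kappa(MA)\le K\,(3K)^{2/m}.
$$

These bounds do not involve $n$, $\kappa(D)$, $\kappa(A)$ or $T_h^{-1}$.

**Remark 2.4** If only the multiplicity $h-1$ is wanted, there is an elementary formula. Let $h\le n-1$, $R_{h+1}=(R_h\,|\,u_{h+1})$ and $P=I_n-R_{h+1}R_{h+1}^T$. Set

$$
\hat T=\begin{pmatrix}T_h&\rho_{h+1}e_h\\ \rho_{h+1}e_h^T&\theta\end{pmatrix},\qquad
M=\tau R_{h+1}|\hat T|^{-1}R_{h+1}^T+PM_0P\succ0,
$$

for any $\theta$ which makes $\hat T$ nonsingular. (If $T_h$ is nonsingular, this excludes one value.) We have $AR_{h+1}y=R_{h+1}\hat Ty$ whenever $y_{h+1}=0$. Applying this twice gives $M^2A^2u_i=\tau^2u_i$ for $i\le h-1$, so $MA$ has at least $h-1$ singular values equal to $\tau$. Intersecting the two eigenspaces of $|\hat T|^{-1}\hat T$ with the hyperplane $y_{h+1}=0$ also gives at least $h-1$ eigenvalues $\pm\tau$. However, $M-M_0$ has rank at most $2(h+1)$. By Theorem 3.2 below, this formula cannot satisfy (2.15) with a factor $\gamma$ independent of $K$.

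The fixed point in (2.14) is needed only to make the cluster exact. A finite sequence of convex problems gives a cluster of any prescribed width.

**Proposition 2.5** *Under the hypotheses of Theorem 2.4, let $\gamma_j=\gamma^{2^{-j}}$ and $V=I_n-Y(S^TY)^{-1}S^T$. Starting from $M^{(0)}=M_0$ and $H^{(1)}=H$, define for $j\ge1$*

$$
M^{(j)}=\mathcal P_{\gamma_j}(M^{(j-1)},H^{(j)}),\qquad H^{(j+1)}=V^T(M^{(j)})^2V+S(S^TY)^{-1}S^T .
$$

*Then, for every $\ell\ge1$, $k$ singular values of $M^{(\ell)}A$ lie in $[\tau/\gamma_\ell,\gamma_\ell\tau]$, the others satisfy (2.15), and*

$$
\operatorname{rank}(M^{(\ell)}-M_0)\le k\left(8(\ell-1)+\frac{2\log(3K)}{\log\gamma}\right).
$$

**Proof:** The matrix $H^{(j+1)}$ is the update of [10], applied to $(M^{(j)})^2$. Since $V\hat A=\hat A(I_n-QQ^T)$, in an adapted basis we have $\hat AH^{(j)}\hat A=\operatorname{diag}(I_k,C_j)$. Here $C_1=C$, and $C_{j+1}$ is the trailing block of $G_j=\hat A(M^{(j)})^2\hat A$. In particular $H^{(j)}\succ0$ for all $j$.

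Write $X\sim_cX'$ if $c^{-2}X'\preceq X\preceq c^2X'$. By (2.8), $G_j\sim_{\gamma_j}\operatorname{diag}(I_k,C_j)$, and hence $C_{j+1}\sim_{\gamma_j}C_j$. Now compare the ordered eigenvalues of $G_\ell$ and $\operatorname{diag}(I_k,C_\ell)$. The claims on the singular values follow from (2.5) and $\gamma_1\cdots\gamma_\ell<\gamma$.

By (2.6) and (2.9), the first correction has rank at most $2k\log(3K)/\log\gamma$. For the later ones, note that $\operatorname{diag}(I_k,C_{j+1})\sim_{\gamma_j^2}G_j$. The difference of these two matrices has a zero trailing block, so it has at most $k$ eigenvalues of each sign. At step $j+1$ both right-hand sides in (2.9) are thus at most $\gamma_j^{2k}=\gamma_{j+1}^{4k}$, and the correction has rank at most $8k$. □

For diagonal $D$, a choice suggested in [5], no optimization is needed if we allow the diagonal itself to be rounded.

**Corollary 2.6** *Under the hypotheses of Theorem 2.4, let $D$ be diagonal and $h\le n-1$. Round each diagonal entry of $M_0$ to the nearest integer power of $\gamma^2$, on a logarithmic scale. Call the result $\tilde M_0$, and let $d$ be the number of its distinct diagonal entries. Let $\tilde H$ be given by (2.3) with $\tilde M_0$ in place of $M_0$, and let $M=\tilde H^{1/2}$. Then:*

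*a) $M$ satisfies items a), c) and d) of Theorem 2.4;*

*b) $d\le2+\log\kappa(D)/\log\gamma$, and $M$ can be set up with $O(nh^2+d^3h^3)$ operations and one square root of a matrix of order at most $d(h+1)$;*

*c) storing $M$ and applying it to a vector each cost $O(nh+d^2h^2)$;*

*d) if $D=I_n$, then $\operatorname{rank}(M-I_n)\le h+1$, and (2.15) holds with $1$ in place of $\gamma$.*

**Proof:** The matrices $M_0$ and $\tilde M_0$ are diagonal, so $\gamma^{-2}M_0^2\preceq\tilde M_0^2\preceq\gamma^2M_0^2$. The singular values of $\tilde M_0A$ are thus within a factor $\gamma$ of those of $M_0A$. Lemma 2.1, applied to $\tilde M_0$, gives a). The bound on $d$ follows from $\kappa(M_0)=\kappa(D)^2$.

Let $P_1,\dots,P_d$ be the coordinate projectors onto the eigenspaces of $\tilde M_0$. Let $U$ collect orthonormal bases of the ranges of $P_jR_{h+1}$, for $j=1,\dots,d$. It has at most $d(h+1)$ columns and at most $h+1$ nonzero entries in each row, and it costs $O(nh^2)$ operations. Its range is invariant under $\tilde M_0$ and contains the columns of $S$ and $Y$. Hence it contains the range of $\tilde H-\tilde M_0^2$, and

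$$
M=\tilde M_0+U\left[(U^T\tilde HU)^{1/2}-U^T\tilde M_0U\right]U^T .
$$

This proves b) and c). If $D=I_n$, then $\tilde M_0=M_0$ and $d=1$, which gives d). □

## 3 Optimality of the class

In this section $\rho_{h+1}\ne0$, so that $k=h-1$. Let $\mathcal K_j=\operatorname{span}\{u_1,\dots,u_j\}$. A preconditioner built from (2.2), $D$ and fixed parameters cannot distinguish between the matrices of the affine space

$$
\mathcal A=\{B=B^T:\ BR_h=AR_h\}.
$$

Given $M\succ0$ and $\tau>0$, the multiplicity of $\tau$ as a singular value of $MB$ is the dimension of

$$
\mathcal N(B)=\ker(B^2-\tau^2M^{-2}).
$$

**Lemma 3.1** *Let $A$ be symmetric and nonsingular, and let Assumption 2.1 hold with $\rho_{h+1}\ne0$ and $n>3h$. For any $M\succ0$ and $\tau>0$, every neighbourhood of $A$ in $\mathcal A$ contains a matrix $B$ with $\mathcal N(B)\subseteq\mathcal K_{h-1}$.*

**Proof:** We may assume that the neighbourhood $\mathcal O$ is open and consists of nonsingular matrices. Let $P=I_n-R_hR_h^T$. The directions of $\mathcal A$ are the symmetric matrices $W$ with $W=PWP$. For any $v\notin\mathcal K_h$, the vectors $Wv$ fill $\mathcal K_h^\perp$.

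By (2.2), a vector $x\in\mathcal K_h$ satisfies $Ax\in\mathcal K_h$ if and only if $x\in\mathcal K_{h-1}$. Fix $z\in\mathcal K_h\setminus A\mathcal K_{h-1}$. Then $B^{-1}z\notin\mathcal K_h$ for all $B\in\mathcal O$. The maps $B\mapsto Bu_{h+1}$ and $B\mapsto B^{-1}z$ have derivatives $W\mapsto Wu_{h+1}$ and $W\mapsto-B^{-1}WB^{-1}z$. Both have rank $n-h>2h$ throughout $\mathcal O$. On the other hand, the subspaces

$$
\mathcal Z_1=M^{-2}\mathcal K_h+A\mathcal K_h,\qquad \mathcal Z_2=M^2A\mathcal K_h+\mathcal K_h
$$

have dimension at most $2h$. Thus the conditions $Bu_{h+1}\in\mathcal Z_1$ and $B^{-1}z\in\mathcal Z_2$ define two relatively closed subsets of $\mathcal O$ with empty interior. Remove them, and choose $B$ minimizing $\dim\mathcal N(B)$ in the remaining nonempty open set.

By minimality, the dimension of $\mathcal N$ is constant near $B$. Hence, for each direction $W$, every $x\in\mathcal N(B)$ extends to a differentiable path $x(t)\in\mathcal N(B+tW)$. Differentiate the defining equation at $t=0$ and multiply by $x^T$. This gives $x^T(BW+WB)x=0$.

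Put $v=Px$ and $w=PBx$, and take $W=vw^T+wv^T$. We obtain $\|v\|^2\|w\|^2+(v^Tw)^2=0$. So $x\in\mathcal K_h$ or $Bx\in\mathcal K_h$.

Suppose that $x\notin\mathcal K_{h-1}$. If $x\in\mathcal K_h$, then $Bx=cu_{h+1}+y$ with $c\ne0$ and $y\in\mathcal K_h$. Hence

$$
cBu_{h+1}=\tau^2M^{-2}x-Ay\in\mathcal Z_1 .
$$

If instead $y=Bx\in\mathcal K_h$, write $y=cz+Ax'$ with $x'\in\mathcal K_{h-1}$. Here $c\ne0$, because $x\ne x'$. Hence

$$
cB^{-1}z=x-x'=\tau^{-2}M^2Ay-x'\in\mathcal Z_2 .
$$

Both conclusions contradict the choice of $B$. □

**Theorem 3.2** *The multiplicity and the rank in Theorem 2.4 are subject to the following limits.*

*a) Under the hypotheses of Lemma 3.1, there are no $M\succ0$ and $\tau>0$ such that $MB$ has at least $h$ singular values equal to $\tau$ for all $B\in\mathcal A$ near $A$.*

*b) Let $h\ge2$, $\gamma>1$ and $0<\alpha\le\tau\le\beta$ be given, with $K=\beta/\alpha>2$. For every sufficiently large $n$ there are an indefinite matrix $A$, a vector $b$ and a nonsingular diagonal matrix $D$ with the following properties. The Lanczos process yields (2.2) with $\rho_{h+1}\ne0$, and $A$ belongs to*

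$$
\mathcal A_0=\{B\in\mathcal A:\ \text{all singular values of }DD^TB\text{ lie in }(\alpha,\beta)\}.
$$

*Furthermore, let $M\succ0$ be such that, for every $B\in\mathcal A_0$, the singular values of $MB$ lie in $[\alpha/\gamma,\gamma\beta]$ and at least $h-1$ of them equal $\tau$. Then*

$$
\operatorname{rank}(M-DD^T)\ \ge\ (h-1)\,\frac{\log(K/2)}{\log\gamma}.
$$

**Proof:** Item a) is immediate from Lemma 3.1. For b), we spread each of $k=h-1$ Krylov directions over many widely separated eigenvalues of $A$.

*Choice of the weights.* Let

$$
p=\max\Big\{0,\Big\lceil\log_\gamma\frac{\tau}{\sqrt2\,\alpha}\Big\rceil\Big\},\qquad
q=\max\Big\{0,\Big\lceil\log_\gamma\frac{\beta}{\sqrt2\,\tau}\Big\rceil\Big\},\qquad m=p+q+1 .
$$

Then $p+q\ge\log_\gamma(K/2)$. Set $c_-=\alpha/\gamma$, $c_+=\gamma\beta$ and

$$
\varphi_\pm(x)=(1-x)c_\pm^2+x\tau^2,\qquad 0\le x\le1 .
$$

The function $\varphi_-$ is increasing and $\varphi_+$ is decreasing. By the choice of $p$ and $q$,

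$$
\frac{\varphi_-(1/2)}{\varphi_-(0)}>\frac{\gamma^2\tau^2}{2\alpha^2}>\gamma^{2p}\quad\text{if }p\ge1,\qquad
\frac{\varphi_+(1/2)}{\varphi_+(1)}>\frac{\gamma^2\beta^2}{2\tau^2}>\gamma^{2q}\quad\text{if }q\ge1 .
$$

Taking the values of $\varphi_\pm$ in geometric progression, we can thus choose $0=x_0<\dots<x_m=1$, with $x_p<1/2<x_{p+1}$, such that

$$
\frac{\varphi_-(x_l)}{\varphi_-(x_{l-1})}>\gamma^2\quad(1\le l\le p),\qquad
\frac{\varphi_+(x_l)}{\varphi_+(x_{l-1})}<\gamma^{-2}\quad(p+2\le l\le m). \tag{3.1}
$$

Let $w\in\mathbb R^m$ be the unit vector with entries $w_l=\sqrt{x_l-x_{l-1}}$.

*Choice of $A$ and $b$.* Let $n>\max\{mk,3h\}$, and let $t>1$ be a parameter. For $i=(j-1)m+l$, with $1\le j\le k$ and $1\le l\le m$, put

$$
\epsilon_i=2j+\frac{l}{m+1},\qquad b_i=w_l\,t^{\,j^2-j\epsilon_i}.
$$

For $i>mk$ put $\epsilon_i=2k+i$ and $b_i=\exp(-t)$. The exponents $\epsilon_i$ are strictly increasing. Let

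$$
A=\operatorname{diag}(t^{\epsilon_1},\dots,t^{\epsilon_{n-1}},-t^{\epsilon_n}).
$$

The eigenvalues of $A$ are distinct and $b$ has no zero entry, so $\rho_{h+1}\ne0$.

For $1\le s\le k$, the entry of $t^{-s^2}A^sb$ in position $(j-1)m+l$ is

$$
w_l\,t^{-(s-j)^2+(s-j)l/(m+1)}.
$$

It equals $w_l$ if $j=s$, and otherwise tends to zero as $t\to\infty$. The entries in positions $i>mk$ also tend to zero. Hence the orthogonal projector $\Pi_t$ onto $A\mathcal K_{h-1}=\operatorname{span}\{Ab,\dots,A^kb\}$ converges to

$$
\Pi_\infty=\operatorname{diag}(ww^T,\dots,ww^T,0),
$$

which has $k$ blocks $ww^T$.

*Two comparison matrices.* Define

$$
G_\pm(t)=\tau^2\Pi_t+c_\pm^2(I_n-\Pi_t),\qquad M_\pm=\big(A^{-1}G_\pm(t)A^{-1}\big)^{1/2},\qquad L_\pm(t)=M_\pm|A| .
$$

With $J=\operatorname{diag}(1,\dots,1,-1)$ we have $L_\pm(t)^TL_\pm(t)=JG_\pm(t)J\to G_\pm(\infty)$. In particular $L_\pm(t)$ is bounded. Its diagonal is positive, and the symmetry of $M_\pm$ gives

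$$
L_\pm(t)_{ii'}=t^{\epsilon_{i'}-\epsilon_i}\,L_\pm(t)_{i'i}\to0\qquad\text{for }i>i'.
$$

Every limit point of $L_\pm(t)$ is therefore the upper triangular Cholesky factor $L_\pm$ of $G_\pm(\infty)$. Thus $L_\pm(t)\to L_\pm$.

The leading principal minor of order $l$ of $c_\pm^2I_m+(\tau^2-c_\pm^2)ww^T$ equals $c_\pm^{2(l-1)}\varphi_\pm(x_l)$. So, for $i=(j-1)m+l$,

$$
(L_\pm)_{ii}=c_\pm\sqrt{\varphi_\pm(x_l)/\varphi_\pm(x_{l-1})}.
$$

By (3.1), we have $(L_-)_{ii}>\alpha$ at the $kp$ indices with $l\le p$. Likewise, $(L_+)_{ii}<\beta$ at the $kq$ indices with $l\ge p+2$.

*Choice of $D$.* These two sets of indices are disjoint. We can therefore fix $\omega_1,\dots,\omega_n\in(\alpha,\beta)$, independent of $t$, with $\omega_i<(L_-)_{ii}$ on the first set and $\omega_i>(L_+)_{ii}$ on the second. Let

$$
M_0=\operatorname{diag}(\omega_i)\,|A|^{-1},\qquad D=M_0^{1/2}.
$$

The singular values of $M_0A$ are the $\omega_i$, so $A\in\mathcal A_0$.

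The matrices $M_\pm M_0^{-1}=L_\pm(t)\operatorname{diag}(\omega_i)^{-1}$ have real eigenvalues, which converge to the numbers $(L_\pm)_{ii}/\omega_i$. Fix $t$ so large that $M_-M_0^{-1}$ has at least $kp$ eigenvalues above $1$, and $M_+M_0^{-1}$ has at least $kq$ eigenvalues below $1$. By Sylvester's law of inertia,

$$
\nu_+(M_--M_0)\ge kp,\qquad \nu_-(M_+-M_0)\ge kq. \tag{3.2}
$$

*Conclusion.* Let $M$ be as in the statement. The set $\mathcal A_0$ is a neighbourhood of $A$ in $\mathcal A$. By Lemma 3.1 it contains a matrix $B$ with $\mathcal N(B)\subseteq\mathcal K_{h-1}$, and the hypothesis on $M$ forces equality. Since $B^2=A^2$ on $\mathcal K_{h-1}$, we obtain $M^2A^2x=\tau^2x$ for all $x\in\mathcal K_{h-1}$. That is, $AM^2A\,\Pi_t=\tau^2\Pi_t$.

The eigenvalues of the symmetric matrix $AM^2A$ lie in $[c_-^2,c_+^2]$. Therefore

$$
G_-(t)\preceq AM^2A\preceq G_+(t).
$$

Monotonicity of the square root gives $M_-\preceq M\preceq M_+$. By (3.2), $M-M_0$ has at least $kp$ positive and $kq$ negative eigenvalues. Its rank is at least $k(p+q)\ge k\log_\gamma(K/2)$. □

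**Remark 3.1** By Theorem 2.4, the matrix $M_h(\gamma,\delta,D)$ meets the requirements of item b) simultaneously for all $B\in\mathcal A_0$. The two theorems thus concern the same task, and together they prove (1.1). Letting $\gamma\to1$ shows that the factor $\gamma$ cannot be removed. For $K>2$, no rank bounded in terms of $h$ and $K$ alone guarantees both the multiplicity $h-1$ and the interval $[\alpha,\beta]$.

**Remark 3.2** The lower bound concerns preconditioners of the form $DD^T$ plus a low-rank matrix, as in [5], with no restriction on $\kappa(D)$. It does not limit the storage of other representations, such as the one in Corollary 2.6.

## 4 Conclusions

For a nonsingular symmetric matrix, $h$ Krylov steps can be combined with any positive definite preconditioner $DD^T$ so that $h-1$ singular values take a prescribed value. The remaining ones interlace those of $DD^TA$, up to a chosen factor $\gamma>1$. When the Krylov method has not terminated and $n>3h$, this multiplicity is optimal. For fixed $\gamma$, the worst-case rank of the required correction is asymptotic to $(h-1)\log K/\log\gamma$ as $K\to\infty$.

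All the results assume exact arithmetic, and we report no numerical experiments. The cluster in Theorem 2.4 is one of singular values, and for the eigenvalues that theorem gives only an enclosure. The construction of Corollary 2.6 is explicit. For a general matrix $D$, problem (2.7) needs no products with $A$, but its unknown is a matrix of order $n$. An algorithm which exploits the low rank of the correction, and computes the fixed point in (2.14) at a cost suited to large problems, remains to be found.
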